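# OPTIMAL KRYLOV SUBSPACE METHODS FOR HIGH ACCURACY FREQUENCY SWEEPS OF SYMMETRIC QUADRATIC MATRIX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of steps needed to solve $P(\lambda)x=b$ to a small residual $\varepsilon=e^{-L}$ on a whole band of frequencies. Here $P$ is a quadratic matrix polynomial of arbitrary order with real symmetric coefficients, a step multiplies one vector by the coefficients, and arithmetic is exact. For $\lambda^2I-\lambda A-B$, with the joint numerical range of $(A,B)$ in a given convex body, we find the optimal asymptotic convergence factor on any band exterior to the resulting spectral region. The second-order Krylov subspace attains it. For $\lambda^2M+\lambda C+K$ with $I\preceq M\preceq\mu I$, $0\preceq C\preceq\Omega I$, $0\preceq K\preceq\Omega^2I$, the band $1+i[-T,T]$ takes $\Theta(\Omega L+\sqrt\mu\,TL^2)$ steps, provided $\mu\ge2$, $1\le T\le\Omega$, and $\varepsilon$ is below a fixed negative power of $\Omega\mu$. The upper bound comes from a new projection method and improves on the bound $O(\sqrt\mu\,\Omega L^2)$ of inner-outer iteration. The lower bounds hold for all adaptive randomized algorithms. An application to regularization paths of constrained least squares problems is given.

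**Key words.** quadratic matrix polynomial, Krylov subspace, transfer function, mass matrix, matrix-vector complexity

**AMS subject classifications.** 65F10, 65Y20, 15A22, 68Q17

## 1. Introduction

For a single symmetric positive definite matrix, Krylov subspace methods are optimal in the worst case, up to constant factors, among all methods based on matrix-vector products. This is classical for deterministic algorithms [14] and has been extended to randomized ones [4, 6, 7]; see also [5]. Moreover, one Krylov subspace serves all shifts of the matrix.

A second-order system leads instead to the family

$$P(\lambda)x(\lambda)=b,\qquad P(\lambda)=\lambda^2M+\lambda C+K,\qquad\lambda\in E,\tag{1.1}$$

and to the transfer function $f(\lambda)=b^TP(\lambda)^{-1}b$ on a band $E$. It is customary to invert one matrix and pass to a monic polynomial

$$P(\lambda)=\lambda^2I-\lambda A-B.\tag{1.2}$$

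Li and Ye [12] proposed to project (1.2) without linearizing it. Each step of their Arnoldi-type process applies $A$ and $B$ to one vector and keeps both results. They showed that the bandwidth of the projection stays bounded in a low rank case, and they expected slow convergence in general; see also [10]. The second-order Krylov subspace [1, 2, 19] keeps only the combinations dictated by linearization. Linearization is also the basis of solvers for (1.1) such as [17].

Two questions remain. Can some other way of working directly with $A$ and $B$ converge faster than the second-order Krylov subspace? And if no factorization is available, what does it cost that (1.1) is not monic? We answer both for symmetric coefficients, in the worst case and at high accuracy. Let $N(\varepsilon)$ be the least number of steps that guarantees residual $\varepsilon=e^{-L}$ on $E$ for matrices of every order. An algorithm may choose its vectors freely, adaptively, and at random.

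For (1.2), let the joint numerical range of $(A,B)$ lie in a convex body $W$, and let $\Sigma$ be the set of roots of $\lambda^2-\lambda w_1-w_2$, $w\in W$. If $E$ is a nondegenerate continuum exterior to $\Sigma$, we prove

$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{L}=\frac1{\min_Eg},\tag{1.3}$$

where $g$ is the Green function of the exterior of $\Sigma$. The second-order Krylov subspace attains this limit. This holds however narrow the band is, although a single frequency can sometimes be treated almost twice as fast.

For (1.1), let $I\preceq M\preceq\mu I$, $0\preceq C\preceq\Omega I$, $0\preceq K\preceq\Omega^2I$, and $E=1+i[-T,T]$. Passing to monic form by inner conjugate gradient iterations gives $O(\Omega L)$ outer steps of $O(\sqrt\mu L)$ products each. Relaxing the inner tolerances [18] improves the constant in this bound. We prove that

$$N(\varepsilon)\asymp\Omega L+\sqrt\mu\,TL^2\tag{1.4}$$

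for $\mu\ge2$, $1\le T\le\Omega$, and $\varepsilon\le(\Omega\mu)^{-c_0}$, with an absolute constant $c_0$. Thus the cost of the mass matrix is additive, and it depends on the width of the band instead of the width of the spectrum. When $\sqrt\mu\,TL\le\Omega$, the entire sweep has the same order of cost as one frequency with $M=I$. On the other hand, no method has a uniform geometric rate of convergence on this class.

Several of our tools are borrowed. Random rotations are standard in lower bounds for one matrix [5, 6, 7]. Left derivatives of noncommutative polynomials come from the theory of rational series and branching programs [3, 15], and their evaluation by block matrices from free function theory [11]. The algorithm uses Foster's reactance functions [8] and well-conditioned extrapolation from Chebyshev nodes, an idea used for another purpose in [13]. It can be viewed as a corrected mass lumping; see [9] for corrections by Neumann series. The main new ingredients are a degree bound for a determinant formed from many approximate solutions, and a passive monic system that reproduces (1.1) on the band.

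Section 2 develops the tools for the lower bounds. Sections 3 and 4 treat the monic and nonmonic cases, and section 4 ends with the corresponding results for transfer functions. Section 5 concerns constrained least squares problems, and section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is the 2-norm, spans are complex unless the context is real, and $L=\log(1/\varepsilon)$. The symbol $\asymp$ means equality up to absolute constant factors. We write $\operatorname{vol}(x_1,\dots,x_m)$ for the product of the singular values of $[x_1,\dots,x_m]$. It is at most $\prod_j\|x_j\|$.

## 2. General algorithms and Arnoldi-type processes

**2.1. The model.** Let $W\subset\mathbb R^d$ be compact and convex with nonempty interior. An *instance* $\mathcal I=(A_1,\dots,A_d;b)$ consists of real symmetric matrices of some order $n$ and a real unit vector $b$. It belongs to the class $\mathcal C(W)$ if

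$$(v^TA_1v,\dots,v^TA_dv)\in W\quad\text{for all real unit vectors }v.$$

By convexity, the same holds for $v^*A_iv$ with complex unit $v$. Hence $P=z_0I+\sum_iz_iA_i$ satisfies

$$\|P^{-1}\|\le1\big/\min_{w\in W}|z_0+z\cdot w|,\qquad z\cdot w=\textstyle\sum_iz_iw_i.\tag{2.1}$$

The condition on the matrices is preserved by direct sums and by orthogonal projection onto subspaces.

In one *step*, an algorithm chooses $v\in\mathbb R^n$ and receives $A_1v,\dots,A_dv$. It knows $n$, $b$, and $W$, and all other computation is free and exact. It has *tolerance* $\varepsilon$ on $E$ if, for every instance in $\mathcal C(W)$, with probability at least $2/3$ its output satisfies

$$\|b-P(\lambda)\hat x(\lambda)\|\le\varepsilon\quad\text{for all }\lambda\in E.$$

The least number of steps of such an algorithm is $N(\varepsilon)$.

Our upper bounds are deterministic and use Galerkin approximations $\hat x=Q(Q^TPQ)^{-1}Q^Tb$, where $Q$ has real orthonormal columns. For $x=P^{-1}b$, the relation $Q^TP(x-\hat x)=0$ gives

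$$\|x-\hat x\|\le\big(1+\|(Q^TPQ)^{-1}\|\,\|P\|\big)\operatorname{dist}(x,\operatorname{span}Q),\tag{2.2}$$

$$b^Tx-b^T\hat x=(x-\hat x)^TP(x-\hat x).\tag{2.3}$$

**2.2. Reduction theorem.** Consider complex polynomials $p$ in noncommuting variables $X_1,\dots,X_d$. For an instance $\mathcal I$, put

$$p[\mathcal I]=p(A_1,\dots,A_d)b,\qquad\|p\|_{\mathcal I}=\|p[\mathcal I]\|.$$

The left derivatives $D_i$ are defined by the unique representation $p=p(0)+\sum_iX_i\,D_ip$.

An *$N$-step space* is a space $V=V_N$ generated by

$$V_0=\operatorname{span}\{1\},\qquad V_k=V_{k-1}+\operatorname{span}\{X_1u_k,\dots,X_du_k\},\qquad u_k\in V_{k-1}.$$

This is the process of [12] with a free choice of the next vector. The elements of $V$ have degree at most $N$, and

$$D_iV\subset U:=\operatorname{span}\{u_1,\dots,u_N\}\subset V.\tag{2.4}$$

THEOREM 2.1. *Suppose an algorithm with $N$ steps has tolerance $\varepsilon$ for $m$ systems given by $P_j=z_{j0}+\sum_iz_{ji}X_i$. Then for any $\mathcal I_1,\dots,\mathcal I_r\in\mathcal C(W)$ there are an $N$-step space $V$ and $p_1,\dots,p_m\in V$ such that the residual polynomials $\rho_j=1-P_jp_j$ satisfy*

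$$\|\rho_j\|_{\mathcal I_l}\le2\sqrt r\,\varepsilon\qquad(1\le j\le m,\ 1\le l\le r).$$

*Proof.* By taking the direct sum, with the stacked vector scaled by $r^{-1/2}$, we may assume $r=1$. Let the instance have order $n$, and put $h=10n(N+2m)$. Let $A_i$ act on $\mathbb R^{n\times h}$ by left multiplication, use the Frobenius inner product, and set $\mathbf b=be_1^T$. Give the algorithm the matrices $OA_iO^T$ and the vector $\mathbf b$, where $O$ is a Haar distributed orthogonal map of this space fixing $\mathbf b$. Fix the internal randomness so that the success probability over $O$ is at least $2/3$.

Treat the real and imaginary parts of the outputs as $2m$ further queries that receive no answers. We reveal $O$ only as it is needed. Before the $k$th query $v_k$, the map $O^T$ is known on the span $\mathcal S$ of $\mathbf b$ and all earlier queries and answers, and conditionally it is uniform on $\mathcal S^\perp$. If $v_k$ has a component orthogonal to $\mathcal S$, the direction of its image can therefore be sampled by projecting a fresh standard Gaussian matrix $G_k$ onto $(O^T\mathcal S)^\perp$. In every case,

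$$O^Tv_k\in O^T\mathcal S+\mathbb RG_k.\tag{2.5}$$

To answer the query, we reveal $O$ on the vectors $A_iO^Tv_k$ according to its conditional law.

The rows of the independent matrices $G_1,\dots,G_{N+2m}$ span a uniformly distributed subspace of $\mathbb R^h$ of dimension $h/10$. The squared projection of $e_1$ onto it has mean $1/10$. With probability greater than $4/5$, the distance from $e_1$ to this subspace is therefore at least $1/2$. In that event there is a vector $u$ with

$$e_1^Tu=1,\qquad\|u\|\le2,\qquad G_ku=0\quad\text{for all }k.$$

Fix an outcome for which this happens and the algorithm succeeds.

The map $\Pi Y=Yu$ has norm at most $2$, commutes with the $A_i$, sends $\mathbf b$ to $b$, and annihilates every $G_k$. By (2.5) and induction, $\Pi O^Tv_k=u_k[\mathcal I]$ for some $u_k\in V_{k-1}$, and the answers are mapped to $(X_iu_k)[\mathcal I]$. Likewise, the outputs are mapped to $p_j[\mathcal I]$ with $p_j\in V_N$. Applying $\Pi O^T$ to the residuals finishes the proof. $\square$

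**2.3. Divided differences and determinants.** For $w\in\mathbb R^d$ define

$$S_w=\Big(I-\sum_iw_iD_i\Big)^{-1},\qquad D_i^w=D_iS_w.$$

The inverse exists because the $D_i$ lower degrees. We have

$$S_w=I+\sum_iw_iD_i^w,\qquad p=p(w)+\sum_i(X_i-w_i)\,D_i^wp,\tag{2.6}$$

and the second representation is unique. Writing $z_0+z\cdot X=(z_0+z\cdot w)+z\cdot(X-w)$, we see that $\rho=1-(z_0+z\cdot X)p$ satisfies

$$(z_0+z\cdot w)\,D_i^wp+z_ip=-D_i^w\rho.\tag{2.7}$$

The next lemma shows that a small residual on a suitable instance forces the right-hand side to be small. Suppose $W$ contains the points $w^0\pm\eta e_i$, $1\le i\le d$, and put

$$\Gamma_N=2\sqrt d\,(N+2)^{d+3}.$$

LEMMA 2.2. *For every $\mathcal I\in\mathcal C(W)$ and every $N$ there is $\mathcal I'\in\mathcal C(W)$ such that*

$$\|D_i^wp\|_{\mathcal I}\le\eta^{-1}\Gamma_N\|p\|_{\mathcal I'}$$

*for all $i$, all $w\in W$, and all $p$ of degree at most $N+1$.*

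*Proof.* For $1\le i\le d$, $w\in W$, and $0\le\tau\le1$, let $\mathcal I(i,w,\tau)$ have the vector $\binom0b$ and the matrices

$$(1-\tau)\begin{pmatrix}w_jI&0\\0&A_j\end{pmatrix}+\tau\begin{pmatrix}w^0_jI&\delta_{ij}\eta I\\ \delta_{ij}\eta I&w_j^0I\end{pmatrix},\qquad1\le j\le d.$$

This instance lies in $\mathcal C(W)$ by convexity. The vector $q_i(w,\tau)=p[\mathcal I(i,w,\tau)]$ is a polynomial of degree at most $N+1$ in each of its $d+1$ variables. The product rule, applied to each monomial of $p$, shows that the upper block of $\partial_\tau q_i(w,0)$ is $\eta\,(D_i^wp)[\mathcal I]$.

The scalar polynomials of these degrees form a space of dimension $\nu=(N+2)^{d+1}$. Choose $\nu$ interpolation nodes in $W\times[0,1]$ that maximize the modulus of the interpolation determinant. The Lagrange functions are then bounded by $1$ on $W\times[0,1]$.

Let $\mathcal I'$ be the direct sum of the $d\nu$ instances at these nodes, with the stacked vector normalized. Interpolation and the Cauchy–Schwarz inequality give $\sup\|q_i\|\le\sqrt d\,\nu\|p\|_{\mathcal I'}$. Markov's polynomial inequality gives $\|\partial_\tau q_i(w,0)\|\le2(N+1)^2\sup\|q_i\|$. $\square$

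A determinant with $m$ columns of degree $N$ can have degree $mN$. The following lemma removes the factor $m$.

LEMMA 2.3. *Let $V$ be an $N$-step space, $v_1,\dots,v_m\in V$, and $\mathcal I$ an instance. Let $\mathcal R$ be a linear combination of operators $D_i^w$, with any choices of $i$ and $w$. There is a vector polynomial $F$ of degree at most $N$ such that*

$$\|F(\xi)\|=\operatorname{vol}\Big(\big((I-\xi\mathcal R)^{-1}v_1\big)[\mathcal I],\dots,\big((I-\xi\mathcal R)^{-1}v_m\big)[\mathcal I]\Big),\qquad\xi\in\mathbb C.$$

*Proof.* Let $F$ list the $m\times m$ minors of the matrix with these columns. The identity is the Cauchy–Binet formula. On $V$ the operator $\mathcal R$ is nilpotent, so $\det(I-\xi\mathcal R)=1$. In a basis of $V$, each minor therefore has the form

$$\det\big(\Phi(I-\xi\mathcal R)^{-1}\Psi\big)=\pm\det\begin{pmatrix}I-\xi\mathcal R&\Psi\\ \Phi&0\end{pmatrix}$$

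with constant $\Phi$ and $\Psi$. Its degree is at most the rank of $\mathcal R$ on $V$. By (2.4), $\mathcal RV\subset U$, so this rank is at most $N$. $\square$

Our test instances will be diagonal, of order $m$, with $b=m^{-1/2}(1,\dots,1)^T$. Their solutions at $m$ frequencies form a matrix $m^{-1/2}\mathsf C^T$, where $\mathsf C_{jl}=1/(x_j+y_l)$ for certain scalars $x_j,y_l$. Its smallest singular value satisfies

$$\sigma_{\min}\ge\frac1{m^{3/2}\max_{l,j}|(\mathsf C^{-1})_{lj}|},\tag{2.8}$$

and the classical inversion formula for Cauchy matrices gives

$$|(\mathsf C^{-1})_{lj}|=\frac{|x_j+y_j|\,|x_l+y_l|}{|x_j+y_l|}\prod_{k\ne j}\frac{|x_j+y_k|}{|x_j-x_k|}\prod_{k\ne l}\frac{|x_k+y_l|}{|y_l-y_k|}.\tag{2.9}$$

## 3. Monic case

Let $P$ be given by (1.2), with $(A,B;b)\in\mathcal C(W)$ and $W\subset\mathbb R^2$. Define

$$\Sigma=\{\sigma\in\mathbb C:\ \sigma^2-\sigma w_1-w_2=0\text{ for some }w\in W\}.$$

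Let $g$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus\Sigma$. Since $W$ has interior points, moving $w$ along a suitable segment shows that every point of $\Sigma$ lies in a nondegenerate continuum in $\Sigma$. Hence $g$ extends continuously by zero.

We use two standard facts [16]. A polynomial $q$ of degree at most $k$ satisfies the Bernstein–Walsh inequality $|q|\le e^{kg}\max_\Sigma|q|$. The monic polynomials $q_k$ whose zeros are $k$ Fekete points of $\Sigma$ satisfy $|q_k|^{1/k}\to\operatorname{cap}(\Sigma)e^g$, locally uniformly in the unbounded component.

The second-order Krylov subspace is $\mathcal G_N=\operatorname{span}\{r_0,\dots,r_{N-1}\}$, where

$$r_{-1}=0,\qquad r_0=b,\qquad r_j=Ar_{j-1}+Br_{j-2}.$$

Applying $A$ and $B$ to $r_0,\dots,r_{N-1}$ produces this subspace and the projection of $P$ onto it in $N$ steps.

THEOREM 3.1. *Let $E$ be a compact connected set with more than one point, contained in the unbounded component of $\mathbb C\setminus\Sigma$. Put $g_E=\min_Eg$. Then*

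$$\lim_{\varepsilon\to0}N(\varepsilon)/L=1/g_E,$$

*and Galerkin projection onto $\mathcal G_N$ attains this limit.*

*Proof.* Constants in this proof may depend on $W$ and $E$.

*Upper bound.* Near infinity, $x(\lambda)=\sum_{j\ge0}r_j\lambda^{-j-2}$. If $0<\delta<g_E$ is a regular value of $g$, then

$$x(\lambda)=\frac1{2\pi i}\oint_{g=\delta}\frac{x(\sigma)}{\lambda-\sigma}\,d\sigma,\qquad\lambda\in E.$$

Replace $1/(\lambda-\sigma)$ by $(1-q_N(\sigma)/q_N(\lambda))/(\lambda-\sigma)$. This is a polynomial in $\sigma$ of degree $N-1$, so the resulting integral lies in $\mathcal G_N$. By (2.1), $x(\sigma)$ is bounded on the contour uniformly over the class. Hence $\operatorname{dist}(x(\lambda),\mathcal G_N)=O_\delta(e^{-N(g_E-2\delta)})$. Since (2.1) also applies to the projected polynomial, (2.2) gives the same bound for the Galerkin residual. Let $\delta\to0$.

*Choice of frequencies.* For the lower bound, consider an algorithm with tolerance $\varepsilon$ and $N$ steps. We may assume that $N\le2L/g_E$ and that $\varepsilon$ is small. Put $m=\lfloor\sqrt L\rfloor$ and take $\lambda_*\in E$ with $g(\lambda_*)=g_E$. Since $E$ is connected, it contains points with

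$$|\lambda_j-\lambda_*|=j/m^3,\qquad1\le j\le m.$$

Choose $\sigma_1,\dots,\sigma_m\in\Sigma$ whose images under $\sigma\mapsto1/(\sigma-\lambda_*)$ are Fekete points of the image of $\Sigma$. Their Lagrange polynomials $\ell_k$ are bounded by $1$ on that image. The Bernstein–Walsh inequality, with the conformal invariance and symmetry of Green functions, gives $|\ell_k(0)|\le e^{mg_E}$. Expand

$$h(\lambda)=\prod_{j=1}^m\frac{\lambda-\lambda_j}{\lambda-\sigma_j}=1+\sum_{k=1}^m\frac{c_k}{\lambda-\sigma_k}.$$

Since $\ell_k(0)=\prod_{l\ne k}(\sigma_k-\lambda_*)/(\sigma_k-\sigma_l)$, we have

$$c_k=\ell_k(0)(\sigma_k-\lambda_*)\prod_{j=1}^m\frac{\sigma_k-\lambda_j}{\sigma_k-\lambda_*}=O(e^{mg_E}).\tag{3.1}$$

*Choice of instances.* Take an interior point $w^0$ of $W$ with $w_1^0\ne2\lambda_*$, and take $\eta$ as in Lemma 2.2. Let $\mathcal I_0$ be the diagonal instance with $A=w_1^0I$ and $B=\operatorname{diag}(w_2^0+\eta l/m)_{l=1}^m$. In (2.9) we then have $x_j=\lambda_j^2-w_1^0\lambda_j$ and $y_l=-w_2^0-\eta l/m$. The $x_j$ are separated by a constant times $m^{-3}$, the $y_l$ are separated by $\eta/m$, and all $|x_j+y_l|$ lie between two positive constants. Thus

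$$\sigma_{\min}\ge e^{-O(m\log m)}=e^{-o(L)}.\tag{3.2}$$

Define $\mathcal I_{l+1}=\mathcal I_l'$ by Lemma 2.2 for $0\le l\le N$, and write $\|\cdot\|_l$ for the corresponding seminorms. Theorem 2.1 gives an $N$-step space $V$ and $p_j\in V$ whose residuals at $\lambda_j$ satisfy

$$\|\rho_j\|_l\le\varepsilon_1:=2\sqrt{N+2}\,\varepsilon,\qquad0\le l\le N+1.$$

The vectors $p_j[\mathcal I_0]$ are within $O(\varepsilon_1)$ of the exact solutions. By (3.2),

$$\operatorname{vol}(p_1[\mathcal I_0],\dots,p_m[\mathcal I_0])\ge(\sigma_{\min}/2)^m\ge e^{-o(mL)}.\tag{3.3}$$

*An upper bound for the volume.* For each $k$, take $w\in W$ for which $\lambda^2-\lambda w_1-w_2=(\lambda-\sigma_k)(\lambda-\sigma_k')$, and put $\mathcal R_k=D_1^w-\sigma_k'D_2^w$. Identity (2.7), with $z_0=\lambda_j^2$ and $z=(-\lambda_j,-1)$, gives

$$\mathcal R_kp_j=\frac{p_j}{\lambda_j-\sigma_k}-\frac{\mathcal R_k\rho_j}{(\lambda_j-\sigma_k)(\lambda_j-\sigma_k')}.$$

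Let $\mathcal R=\sum_kc_k\mathcal R_k$ and $v_j=(I+\mathcal R)p_j\in V$. Because $h(\lambda_j)=0$,

$$v_j=-\sum_k\frac{c_k\,\mathcal R_k\rho_j}{(\lambda_j-\sigma_k)(\lambda_j-\sigma_k')}.$$

By (3.1) and Lemma 2.2, there is $\Lambda\ge1$ with $\log\Lambda=mg_E+O(\log L)$ such that

$$\|\mathcal Rp\|_l\le\Lambda\|p\|_{l+1}\quad(p\in V),\qquad\|v_j\|_l\le\Lambda\varepsilon_1\qquad(0\le l\le N).$$

Consequently, for $|\xi|=1/(2\Lambda)$,

$$\|(I-\xi\mathcal R)^{-1}v_j\|_0\le\sum_{l=0}^N2^{-l}\|v_j\|_l\le2\Lambda\varepsilon_1.$$

The polynomial $F$ of Lemma 2.3 is therefore bounded by $(2\Lambda\varepsilon_1)^m$ on this circle. It has degree at most $N$, and $\|F(-1)\|$ is the volume in (3.3). It follows that

$$e^{-o(mL)}\le(2\Lambda)^N(2\Lambda\varepsilon_1)^m.$$

Taking logarithms and dividing by $m$ gives $N(g_E+o(1))\ge L-o(L)$. $\square$

The theorem does not follow from bounds for a single system. For example, take $W=[-\delta,\delta]\times[0,1]$, a real $\lambda>1$, and $\delta$ small. Then $\Sigma\supset[-1,1]$, so $g_E\le\operatorname{arccosh}\lambda$ for every admissible band containing $\lambda$. At the single frequency $\lambda$, the conjugate gradient exponent tends to $\operatorname{arccosh}(2\lambda^2-1)=2\operatorname{arccosh}\lambda$ as $\delta\to0$.

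## 4. Nonmonic case

We now consider (1.1) with

$$I\preceq M\preceq\mu I,\qquad0\preceq C\preceq\Omega I,\qquad0\preceq K\preceq\Omega^2I,\tag{4.1}$$

where $\mu,\Omega\ge1$. This is the class given by $W=[1,\mu]\times[0,\Omega]\times[0,\Omega^2]$. For $\operatorname{Re}\lambda\ge1$ and unit $v$, we have $\operatorname{Re}(v^*P(\lambda)v/\lambda)\ge1$. Hence $\|P(\lambda)^{-1}\|\le1$, and the same holds for every projection of $P$.

**4.1. A projection method without inner iterations.** The idea is to keep the unit part of the mass and to attach the remainder $M-I$ through stiff springs. The resulting system is monic at infinite frequency. Extrapolation over several spring constants makes the error exponentially small on the band. The negative extrapolation weights would destroy passivity, so we move them to the unit part of the mass, where they amount to a change of the frequency variable.

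Fix $T\ge1$ and an integer $m\ge1$, and put $\theta=16mT$. Let $u_0,\dots,u_m$ be the Chebyshev extreme points of the interval $[\theta^{-2},(4T)^{-2}]$. Let $\ell_0,\dots,\ell_m$ be the values at $0$ of their Lagrange polynomials. These values alternate in sign, so interpolating $1$ and the Chebyshev polynomial gives

$$\sum_k\ell_k=1,\qquad\sum_k|\ell_k|=\cosh\Big(2m\operatorname{artanh}\frac1{4m}\Big)\le\frac65.$$

The negative weights thus have total modulus at most $1/10$, and the positive ones have sum at most $11/10$. Define

$$\alpha(s)=s+\sum_{\ell_k<0}\frac{|\ell_k|\,s}{1+u_ks^2},\qquad\beta(s)=\sum_{\ell_k>0}\frac{\ell_k\,s}{1+u_ks^2},\tag{4.2}$$

$$Z(s)=\alpha(s)I+\beta(s)(M-I)+C+K/\alpha(s).\tag{4.3}$$

Then

$$P(\alpha)/\alpha=Z+(\alpha-\beta)(M-I).\tag{4.4}$$

The following algorithm computes the coefficients of $y(s)=Z(s)^{-1}b=\sum_{j\ge0}y_js^{-j-1}$.

ALGORITHM 4.1 (projection method for a nonmonic polynomial).

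1. Input: $b$, $T$, $m$, and $N$.
2. Compute the real scalar expansions $\alpha-s=\sum_{i\ge1}\alpha_is^{-i}$, $\beta=\sum_{i\ge1}\beta_is^{-i}$, and $1/\alpha=\sum_{i\ge1}\chi_is^{-i}$.
3. Set $y_0=b$.
4. For $j=0,\dots,N-1$, compute $My_j$, $Cy_j$, $Ky_j$, and
$$y_{j+1}=-Cy_j-\sum_{i=1}^j\big(\alpha_iI+\beta_i(M-I)+\chi_iK\big)y_{j-i}.$$
5. Form a real orthonormal basis $Q$ of $\mathcal Y_N=\operatorname{span}\{y_0,\dots,y_{N-1}\}$.
6. Return $Q^TMQ$, $Q^TCQ$, $Q^TKQ$, and the Galerkin approximation $\hat x(\lambda)$.

The algorithm takes $N$ steps, since all other products are combinations of stored ones. Its output is again a quadratic polynomial satisfying (4.1).

THEOREM 4.1. *Assume (4.1), and let $R=4(\Omega+\sqrt\mu\,\theta)$. For $\operatorname{Re}\lambda\ge1$ and $|\lambda|\le\sqrt2\,T$, Algorithm 4.1 gives*

$$\|b-P(\lambda)\hat x(\lambda)\|\le2R^4\Big(\mu T\,3^{-m}+14R\Big(1+\frac1{4R}\Big)^{-\lfloor N/2\rfloor}\Big).\tag{4.5}$$

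*In particular, for every $\varepsilon\le1/2$ it reaches tolerance $\varepsilon$ on this region in*

$$O\big(\Omega L'+\sqrt\mu\,TL'^2\big)\text{ steps},\qquad L'=\log(\Omega\mu T/\varepsilon).$$

*Proof.* We first locate the singularities of $y$. For $\operatorname{Re}s>0$, each function $s/(1+u_ks^2)=1/(s^{-1}+u_ks)$ has positive real part. Thus $\operatorname{Re}\alpha\ge\operatorname{Re}s$, $\operatorname{Re}\beta\ge0$, and $\operatorname{Re}(1/\alpha)\ge0$. This gives

$$\|Z(s)^{-1}\|\le1/\operatorname{Re}s\qquad(\operatorname{Re}s>0).\tag{4.6}$$

For $|s|\ge R$ we have $|s/(1+u_ks^2)|\le\frac43\theta^2/|s|$ and $|\alpha|\ge|s|/2$. Hence

$$\|Z(s)-sI\|\le\frac{3\mu\theta^2}{2|s|}+\Omega+\frac{2\Omega^2}{|s|}\le\frac{|s|}2,\qquad\|Z(s)^{-1}\|\le\frac2{|s|}.\tag{4.7}$$

Next we compare $y$ with $x$. On the disk $|s|\le2T$ we have $|u_ks^2|\le1/4$. The interpolation error formula for $u\mapsto1/(1+us^2)$ at $u=0$ gives

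$$\alpha(s)-\beta(s)=s\prod_{k=0}^m\frac{u_ks^2}{1+u_ks^2},\qquad|\alpha(s)-\beta(s)|\le2T\,3^{-m-1}.$$

On the same disk,

$$|\alpha'(s)-1|\le\frac1{10}\cdot\frac{5/4}{(3/4)^2}<\frac14.$$

Therefore $s\mapsto\lambda-(\alpha(s)-s)$ is a contraction of the disk into itself. From now on let $s$ be its fixed point, so that $\alpha(s)=\lambda$. Since $\alpha$ is imaginary on the imaginary axis, comparison with the point $i\operatorname{Im}s$ gives $|\operatorname{Re}\lambda-\operatorname{Re}s|\le|\operatorname{Re}s|/4$. Thus $\operatorname{Re}s\ge4/5$. By (4.4) and (4.6),

$$\|x(\lambda)-y(s)/\lambda\|\le\mu T\,3^{-m}.\tag{4.8}$$

It remains to approximate $y(s)$ from $\mathcal Y_N$. Put

$$\zeta(\sigma)=\frac{\sigma-s+1/2}{2R},\qquad G=\{\sigma:\ |\zeta(\sigma)|\le1,\ \operatorname{Re}\zeta(\sigma)\le0\}.$$

Every point outside the interior of this half-disk has $\operatorname{Re}\sigma\ge3/10$ or $|\sigma|\ge R$. By (4.6) and (4.7), $y$ is analytic and bounded by $4$ there, and it vanishes at infinity. Hence

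$$y(s)=\frac1{2\pi i}\oint_{\partial G}\frac{y(\sigma)}{s-\sigma}\,d\sigma.\tag{4.9}$$

The polynomial $\varphi=1+\zeta+\zeta^2$ has modulus at most $1$ on $G$. Indeed, $|\varphi|^2=1-t^2+t^4$ when $\zeta=it$, and $|\varphi|=|1+2\operatorname{Re}\zeta|$ when $|\zeta|=1$. Also $\varphi(s)\ge1+1/(4R)$.

With $k=\lfloor N/2\rfloor$, replace $1/(s-\sigma)$ in (4.9) by

$$\frac{1-(\varphi(\sigma)/\varphi(s))^k}{s-\sigma}.$$

This is a polynomial of degree less than $N$, so the new integral lies in $\mathcal Y_N$. The contour has length $2R(\pi+2)$, and $|s-\sigma|\ge1/2$ on it. Therefore

$$\operatorname{dist}(y(s),\mathcal Y_N)\le14R\,(1+1/(4R))^{-k}.$$

Combining this with (4.8), (2.2), and $\|P(\lambda)\|\le R^2$ proves (4.5). For the last assertion, take $m$ to be a sufficiently large constant multiple of $L'$, and then $N$ a sufficiently large constant multiple of $RL'$. $\square$

**4.2. Lower bound.** The next theorem says that when the identity is not among the coefficients, each numerically independent solution costs about as much as a full iterative solve with the mass matrix.

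THEOREM 4.2. *Let $W=[1,\mu]\times[0,a_2]\times\dots\times[0,a_d]$ have all sides of length at least $1$. Let $P_j=\sum_{i=1}^dz_{ji}X_i$ with $|z_{j1}|\ge1$, $1\le j\le m$. Suppose that for some $\mathcal I\in\mathcal C(W)$ all $\|P_j^{-1}\|\le1$, and that the $m$th singular value $\sigma_{\min}$ of $[P_1^{-1}b,\dots,P_m^{-1}b]$ is at least $6\sqrt m\,\varepsilon$. Then every $N$-step algorithm with tolerance $\varepsilon$ for these systems on $\mathcal C(W)$ satisfies*

$$N\log\frac{\sqrt\mu+1}{\sqrt\mu-1}\ \ge\ m\log\frac{\sigma_{\min}}{12\,\Gamma_N\,\varepsilon}.\tag{4.10}$$

*Proof.* Take $\mathcal I'$ from Lemma 2.2, with $\eta=1/2$. Theorem 2.1 gives $p_j$ in an $N$-step space whose residuals $\rho_j$ are at most $3\varepsilon$ on both $\mathcal I$ and $\mathcal I'$. For $a\in[1,\mu]$, the point $w=(a,0,\dots,0)$ lies in $W$. Identities (2.6) and (2.7), with $z_0=0$ and $i=1$, give

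$$z_{j1}(I-aD_1)^{-1}p_j=z_{j1}(p_j+aD_1^wp_j)=-D_1^w\rho_j.$$

Hence $\|(I-aD_1)^{-1}p_j\|_{\mathcal I}\le6\Gamma_N\varepsilon$.

Apply Lemma 2.3 with $\mathcal R=D_1$ and $v_j=p_j$. The polynomial $F$ has degree at most $N$ and is bounded by $(6\Gamma_N\varepsilon)^m$ on $[1,\mu]$. The Bernstein–Walsh inequality for this interval yields

$$\operatorname{vol}(p_1[\mathcal I],\dots,p_m[\mathcal I])=\|F(0)\|\le\Big(\frac{\sqrt\mu+1}{\sqrt\mu-1}\Big)^N(6\Gamma_N\varepsilon)^m.$$

Each $p_j[\mathcal I]$ is within $3\varepsilon$ of $P_j^{-1}b$, so the volume is at least $(\sigma_{\min}/2)^m$. $\square$

THEOREM 4.3. *There is an absolute constant $c_0$ with the following property. For the class (4.1) and the band $E=1+i[-T,T]$, if $\mu\ge2$, $1\le T\le\Omega$, and $\varepsilon\le(\Omega\mu)^{-c_0}$, then*

$$N(\varepsilon)\asymp\Omega L+\sqrt\mu\,TL^2.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound we may assume $N\le\Omega L+\sqrt\mu\,TL^2$. Since $\Omega\mu\le e^{L/c_0}$ and $L\ge c_0\log2$, any fixed polynomial in $\Omega$, $\mu$, $L$, and $N$ is at most $\varepsilon^{-1/4}$ once $c_0$ is large enough.

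The first term is the known bound for one system [7, 14]. We include the argument. Take $\lambda=1$, $M=I$, $C=0$, and $K$ diagonal with the $N+2$ Chebyshev extreme points of $[0,\Omega^2]$ as entries. Let $b$ have equal entries. Theorem 2.1 gives a scalar residual polynomial of degree at most $N+1$ that equals $1$ at $-1$ and is bounded by $2\sqrt{N+2}\,\varepsilon$ at these points. Lagrange interpolation gives

$$1\le2\sqrt{N+2}\,\varepsilon\,e^{2(N+1)/\Omega},\qquad\text{so}\qquad N+1\ge\Omega L/4.\tag{4.11}$$

For the second term, put

$$m=\lfloor TL/56\rfloor,\qquad h=\frac T{2m},\qquad\omega_j=\frac T2+jh,\qquad\lambda_j=1+i\omega_j\quad(1\le j\le m).$$

Use the diagonal instance $M=I$, $C=0$, $K=\operatorname{diag}(\omega_l^2)$. In (2.9) we have $x_j=\lambda_j^2$, $y_l=\omega_l^2$, and

$$x_j+y_l=\big(1+i(\omega_j-\omega_l)\big)\big(1+i(\omega_j+\omega_l)\big).$$

The leading fraction in (2.9) is at most $5T$. Since $|x_j-x_k|=|\omega_j-\omega_k|\,|2+i(\omega_j+\omega_k)|$, the first product is at most

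$$\prod_{r\ge1}\Big(1+\frac1{r^2h^2}\Big)=\frac{\sinh(\pi/h)}{\pi/h}\le e^{2\pi m/T}.$$

Since $\omega_k+\omega_l\ge T$, the second product is at most $(1+T^{-2})^{m/2}e^{2\pi m/T}$. By (2.8),

$$\sigma_{\min}\ge\frac{e^{-14m/T}}{5Tm^{3/2}}\ge\frac{\varepsilon^{1/4}}{5Tm^{3/2}}.$$

For large $c_0$, Theorem 4.2 applies with $z_j=(\lambda_j^2,\lambda_j,1)$, and the right-hand side of (4.10) is at least $mL/2\ge TL^2/224$. Its left-hand side is at most $3N/\sqrt\mu$ because $\mu\ge2$. Together with (4.11), this proves the theorem. $\square$

**4.3. Transfer functions.** Let $N_f(\varepsilon)$ be the least number of steps in which a *deterministic* algorithm can approximate the scalar function $f(\lambda)=b^TP(\lambda)^{-1}b$ on $E$ with absolute error $\varepsilon$.

COROLLARY 4.4. *In the setting of Theorem 3.1, $N_f(\varepsilon)/L\to1/(2g_E)$. In the setting of Theorem 4.3, with $\Omega\ge2$ and a larger absolute constant $c_0$, we have $N_f(\varepsilon)\asymp\Omega L+\sqrt\mu\,TL^2$.*

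*Proof.* The upper bounds follow from (2.3).

For the lower bounds, let $W'$ be a convex body with $W'+[0,\delta]e_d\subset W$, and run the algorithm on an instance of $\mathcal C(W')$. Let $v$ be a real unit vector orthogonal to all queries. Adding $\delta vv^T$ to the last matrix, $B$ or $K$, gives an instance of $\mathcal C(W)$ with the same answers. The two transfer functions therefore differ by at most $2\varepsilon$. By the Sherman–Morrison formula,

$$|v^Tx(\lambda)|^2\le2\varepsilon\big(\delta^{-1}+\|P(\lambda)^{-1}\|\big).$$

Apply this to the real and imaginary parts of $x(\lambda)$. Minimizing the residual over the span of the queries then needs no further steps and gives, on $\mathcal C(W')$, a residual of at most

$$2\|P(\lambda)\|\,\big(\varepsilon(\delta^{-1}+\|P(\lambda)^{-1}\|)\big)^{1/2}.\tag{4.12}$$

In the nonmonic case, take $\delta=1$ and replace $\Omega$ and $T$ by $\Omega/2$ and $\min\{T,\Omega/2\}$. The bound (4.12) is at most $\varepsilon^{1/3}$, and Theorem 4.3 applies.

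In the monic case, take $W'=w^0+t(W-w^0)$, where $w^0$ is an interior point and $1/2\le t<1$. Write $\Sigma_t$ and $g_t$ for its root set and Green function. Theorem 3.1 gives $\liminf N_f(\varepsilon)/L\ge1/(2\min_Eg_t)$. It remains to let $t\to1$.

Every point of $\Sigma_t$ is joined within $\Sigma_t$ to a root belonging to $w^0$. It therefore lies in a continuum in $\Sigma_t$ whose diameter is bounded below independently of $t$. By Beurling's estimate, the Green function of a continuum $S$ is at most an absolute constant times $(\operatorname{dist}(\cdot,S)/\operatorname{diam}S)^{1/2}$. Since $\Sigma_t\to\Sigma$ in the Hausdorff metric, $\max_\Sigma g_t\to0$. The maximum principle gives $g_t\le g+\max_\Sigma g_t$, which completes the proof. $\square$

## 5. A constrained least squares problem

The least squares problem studied in [12] has a spherical constraint. With an ellipsoidal constraint it becomes

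$$\min_{x^TMx=\delta^2}\|Jx-y\|.$$

Its Lagrange equation is

$$(H+tM)x(t)=b,\qquad H=J^TJ,\qquad b=J^Ty,\tag{5.1}$$

where we normalize $\|b\|=1$. When $\delta$ is not known in advance, one wants the whole path $x(t)$ over a range of multipliers. For $M=I$, one Krylov subspace supplies it. The next theorem gives the cost for general $M$, where a step applies $H$ and $M$ to one vector.

THEOREM 5.1. *Let $\kappa,\mu\ge2$ and $\varepsilon\le(\kappa\mu)^{-c_0}$, with $c_0$ a sufficiently large absolute constant. On the class $0\preceq H\preceq\kappa I$, $I\preceq M\preceq\mu I$, solving (5.1) with tolerance $\varepsilon$ for all $t\in[1,\kappa]$ takes*

$$N(\varepsilon)\asymp\sqrt\kappa\,L+\sqrt\mu\,(\log\kappa)\,L^2$$

*steps.*

*Proof.* For $t\in[2^j,2^{j+1}]$, with $0\le j<\log_2\kappa$, write (5.1) as

$$(\lambda^2M+2^{-j}H)(2^jx)=b,\qquad1\le\lambda\le\sqrt2.$$

Theorem 4.1 applies with $C=0$, $T=1$, and $\Omega=(\kappa/2^j)^{1/2}$. Summing over $j$ gives the upper bound.

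For the lower bound, polynomial factors are absorbed as in Theorem 4.3, and the argument for (4.11) gives $N+1\ge\sqrt\kappa\,L/4$. Put $m=\lfloor L\log\kappa/40\rfloor$, $h=(\log\kappa)/m$, and $t_j=e^{jh}$ for $1\le j\le m$. Use the instance $M=I$, $H=\operatorname{diag}(t_l)$, so that $x_j=y_j=t_j$ in (2.9). The leading fraction is at most $2\kappa$. Each of the two products is at most

$$\prod_{r\ge1}\coth^2\frac{rh}2\le\exp\Big(\frac2h\int_0^\infty\log\coth\frac u2\,du\Big)=e^{\pi^2/(2h)}.$$

Thus $\sigma_{\min}\ge\varepsilon^{1/4}/(2\kappa m^{3/2})$. Theorem 4.2, with $z_j=(t_j,1)$, gives $3N/\sqrt\mu\ge mL/2$. $\square$

## 6. Conclusions

For the symmetric classes considered here, no method improves on the worst-case asymptotic rate of the second-order Krylov subspace for a monic quadratic polynomial on a band exterior to the spectral region. For a nonmonic polynomial at high accuracy, the mass matrix adds a cost of order $\sqrt\mu\,T\log^2(1/\varepsilon)$. This cost is unavoidable, and Algorithm 4.1 attains it while preserving symmetry and definiteness in the reduced model.

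The results count products in exact arithmetic for matrices of unrestricted order. They leave room for faster methods on special problems, such as the low rank case of [12]. We have not optimized $c_0$, and the lower bounds for the scalar transfer function are proved only for deterministic algorithms. Algorithm 4.1 is stated in a power basis. A stable implementation and its numerical testing remain to be done.
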